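# BALANCED ITERATES FOR INTERIOR-POINT SENSITIVITY ANALYSIS IN DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which iterate the interior-point sensitivity bound of Yıldırım and Todd should be evaluated when the direction of perturbation is random, with mean zero and known covariance. For every primal-dual strictly feasible linear program with $n$ variables, however degenerate, we construct a suitable iterate in the wide neighborhood with any prescribed positive duality gap. There the bound falls short of the symmetrized optimal partition bound by a factor of $O(\log n)$ for Gaussian directions and $O(\log^{3/2}n)$ for log-concave directions. These factors compare root mean squares of the reciprocals of the bounds, and they also hold with any fixed probability less than one. On the central path the factor can be $n/2$. In the worst case, no choice of iterate improves the order of the first estimate, or that of the second by more than $\sqrt{\log\log n}$.

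**Key words.** sensitivity analysis, degeneracy, interior-point methods, affine decision rules, log-concave distributions

**AMS subject classifications.** 90C31, 90C51, 90C05, 52A23

**1. Introduction.** When the right-hand side of a linear program (LP) moves along a line, the optimal partition stays fixed on an interval. Adler and Monteiro [1] and Jansen, de Jong, Roos and Terlaky [8] showed that this interval, unlike the range of an optimal basis, remains meaningful under degeneracy. Finding it takes two auxiliary LPs for each direction.

Yıldırım and Todd [20, 21] proposed a cheaper bound: the largest perturbation that one Newton step from a near-optimal interior point can absorb. If the primal optimal solution is unique, their bound converges to the symmetrization of the optimal partition interval. In general, they proved that on the central path it is asymptotically at least $1/\sqrt k$ times the value of a symmetrized auxiliary LP, where $k$ variables can be positive at an optimum [21, Theorem 5.2]. That auxiliary LP is built around an optimal solution close to the iterate, so the comparison does not register a poor choice of iterate. We shall see a central point at which the bound agrees with the auxiliary LP and yet covers only a fraction $2/n$ of the true range.

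This raises the question of which iterate should be used, and how much of the true range can then be recovered. We assume that the direction is not known in advance but that its covariance is. Our answer is to use the iterate whose *perturbed* Newton update lies on the central path *in expectation*. This iterate is obtained from a convex program, and its construction does not use the optimal partition. It loses a factor of $O(\log n)$ on centered Gaussian directions and $O(\log^{3/2}n)$ on centered log-concave ones, and both exponents are best possible. The estimates hold at every duality gap and involve no condition number. They concern a chosen iterate and a random direction, whereas the estimate of [21] covers all directions against a weaker benchmark.

The choice of iterate has been studied for warm starts. Yıldırım and Wright [22] select among stored iterates, with estimates that depend on conditioning, and Gondzio and Grothey [7] modify an iterate whose step is blocked. Lee and Sidford [15] reweight the central path to obtain ellipsoidal approximations whose quality is polynomial in the rank.

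A Newton step is also an affine decision rule in the sense of Ben-Tal, Goryashko, Guslitzer and Nemirovski [2], who showed that the best such rule on an ellipsoid solves a second-order cone program. Kuhn, Wiesemann and Georghiou [12] certify affine rules instance by instance using dual affine rules, and we use that idea. For robust covering problems, affine rules can lose a polynomial factor in cost [3], while better guarantees hold for random matrices [5] and for budgeted uncertainty [6]. Leclère [14] recently characterized when they are always exact. Our estimates measure the size of the admissible perturbation rather than the cost, and they need no sign pattern or randomness in the matrix.

Our condition on the iterate is a primal-dual version of the equivalence theorem for A-optimal experimental designs [17], whose conic formulation appears in Sagnol [18]. Logarithmic near-optimality of linear procedures under Gaussian laws is also familiar from estimation theory [9]. To our knowledge, no subpolynomial guarantee was previously available for the interior-point bound on general degenerate LPs.

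Section 2 defines the bounds to be compared. Section 3 constructs the iterates, relates them to optimal affine rules, and shows how to compute them. We treat Gaussian directions in Section 4 and log-concave directions in Section 5. Section 6 gives the lower bounds, and Section 7 closes with some remarks.

**2. Preliminaries.** We work with the pair

$$\min_x\ c^Tx,\ \text{ subject to }\ Ax=b,\quad x\ge0,\qquad\text{(P)}$$

$$\max_{y,s}\ b^Ty,\ \text{ subject to }\ A^Ty+s=c,\quad s\ge0,\qquad\text{(D)}$$

where $A\in\mathbb R^{m\times n}$. The assumptions of [21] are in force throughout.

ASSUMPTION 2.1. *The rank of $A$ is $m$.*

ASSUMPTION 2.2. *There is a feasible triple $(x,y,s)$ with $x>0$ and $s>0$.*

We call any such triple an *iterate*, and we write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\mu=x^Ts/n$. The wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the iterates with $x_is_i\ge\gamma\mu$ for all $i$. The $i$th row of a matrix $L$ is $L_i$, the norm $\|\cdot\|$ is Euclidean, and $|u|$ is taken componentwise. The letter $C$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

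**2.1. Symmetrized Bounds.** Let $\mathcal B$ index the variables that are positive in some optimal solution of (P), and let $B$ be the corresponding submatrix of $A$. A feasible point is optimal exactly when it vanishes outside $\mathcal B$. For a direction $\Delta b$, the *optimal partition bounds* $\lambda^-\le0\le\lambda^+$ are the endpoints of the interval of $t$ for which $Bx_B=b+t\Delta b$ has a nonnegative solution.

For $\epsilon\ge0$, let $\Omega_\epsilon$ be the set of feasible points of (P) whose cost is within $\epsilon$ of the optimum. It is compact by Assumption 2.2. Define

$$(2.1)\qquad \lambda_\epsilon(\Delta b)=\max\{\lambda:\ Au=\lambda\Delta b,\ \ |u|\le\bar x,\ \ \bar x\in\Omega_\epsilon\},$$

with $\lambda_\epsilon(0)=+\infty$. If $\epsilon=0$ and $\bar x$ is held fixed, this is the symmetrized LP (SA1) of [21]. With $\bar x$ free, the substitution $x^\pm=\bar x\pm u$ shows that

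$$\lambda_0(\Delta b)=\min(|\lambda^-|,\lambda^+).$$

Thus $\lambda_0$ is the exact symmetrization of the optimal partition bounds. The same substitution shows that $\lambda_\epsilon$ is the largest $t$ for which the average of the optimal values at $b\pm t\Delta b$ exceeds the optimal value at $b$ by at most $\epsilon$. By compactness, $\lambda_\epsilon\downarrow\lambda_0$ as $\epsilon\downarrow0$.

The set $T_\epsilon=\{\Delta b:\lambda_\epsilon(\Delta b)\ge1\}$ is a symmetric polytope with gauge $1/\lambda_\epsilon$. It spans $\mathbb R^m$ if $\epsilon>0$, and it spans the range of $B$ if $\epsilon=0$. For any iterate we have

$$(2.2)\qquad s^T\bar x=c^T\bar x-b^Ty\le n\mu+\epsilon\quad\text{for all }\bar x\in\Omega_\epsilon .$$

**2.2. Interior-Point Bounds and Random Directions.** At an iterate, put

$$M=AXS^{-1}A^T,\qquad \delta=S^{-1}A^TM^{-1}\Delta b .$$

The Newton step of [20, 21] for the right-hand side $b+t\Delta b$ is $t(X\delta,\,M^{-1}\Delta b,\,-S\delta)$. It changes each product $x_is_i$ into $x_is_i(1-t^2\delta_i^2)$. It is feasible exactly when $|t|$ is at most the *interior-point bound*

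$$\beta(\Delta b)=1/\|\delta\|_\infty .$$

Taking $\bar x=x$ and $u=\beta X\delta$ in (2.1) gives

$$(2.3)\qquad \beta(\Delta b)\le\lambda_{n\mu}(\Delta b).$$

In particular, $\beta$ does not overestimate $\lambda_0$ in the limit $\mu\to0$. Our concern is the reverse inequality.

From now on $\Delta b=G\xi$, where $G\in\mathbb R^{m\times p}$ is fixed and nonzero. The random vector $\xi$ is *isotropic*, meaning that it has mean zero and identity covariance. We define the *loss* of an iterate as

$$(2.4)\qquad \Lambda_\epsilon=\left(\frac{\mathbb E\,\beta(G\xi)^{-2}}{\mathbb E\,\lambda_\epsilon(G\xi)^{-2}}\right)^{1/2},$$

which is zero if the denominator is infinite. The choice $\epsilon=0$ compares $\beta$ with the optimal partition bounds. The choice $\epsilon=n\mu$ gives a two-sided comparison, by (2.3), which is informative even when $\lambda_0$ vanishes.

A random vector is *log-concave* if it has a density whose logarithm is concave. Gaussian vectors and uniform distributions on convex bodies are examples, and marginals of log-concave vectors are log-concave. The three facts below are due to Borell [4], Latała [13], and Klartag and Lehec [11, inequality (6)], respectively. The third is the solution of Bourgain's slicing problem.

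PROPOSITION 2.1. *Let $\xi\in\mathbb R^p$ be isotropic and log-concave, and let $\phi$ be a nonzero seminorm.*

(a) $(\mathbb E\,\phi(\xi)^k)^{1/k}\le Ck\,\mathbb E\,\phi(\xi)$ *for $k\ge1$.*

(b) $\mathbb P\big(\phi(\xi)\le t\,\mathbb E\,\phi(\xi)\big)\le Ct$ *for $t>0$.*

(c) *The differential entropy satisfies $\operatorname{Ent}(\xi)\ge-Cp$.* □

A bound on the loss controls the ratio $\beta/\lambda_\epsilon$ in most individual directions.

PROPOSITION 2.2. *Let $\xi$ be isotropic and log-concave, and suppose that $\Lambda_\epsilon\le K$ with $K>0$. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\beta(G\xi)\ \ge\ \frac{\alpha}{CK\ln(2/\alpha)}\,\lambda_\epsilon(G\xi).$$

*Proof.* If the range of $G$ is not contained in the span of $T_\epsilon$, then $\lambda_\epsilon=0$ almost surely. Otherwise $\beta^{-1}$ and $\lambda_\epsilon^{-1}$ are nonzero seminorms of $\xi$. Part (a), with $k=\max(1,\ln(2/\alpha))$, and Markov's inequality give $\beta^{-1}\le C\ln(2/\alpha)(\mathbb E\beta^{-2})^{1/2}$ outside an event of probability at most $\alpha/2$. Part (b), together with (a) for $k=2$, gives $\lambda_\epsilon^{-1}\ge\alpha(\mathbb E\lambda_\epsilon^{-2})^{1/2}/C$ outside another such event. □

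**3. Balanced Iterates.** With each iterate we associate

$$F=S^{-1}A^TM^{-1}G,\qquad \Gamma=G^TM^{-1}G=F^TXSF,\qquad \sigma_i=\|F_i\|,\qquad\sigma=\max_i\sigma_i .$$

Then $\delta=F\xi$, and $\sigma_i^2$ is the variance of $\delta_i$. We have $\operatorname{tr}\Gamma=\sum_ix_is_i\sigma_i^2\le n\mu\sigma^2$. For $\theta\in(0,1]$, we call the iterate *$\theta$-balanced* if

$$(3.1)\qquad \operatorname{tr}\Gamma\ \ge\ \theta\,n\mu\,\sigma^2 .$$

This says that a substantial share of the duality gap is carried by the variables that move the most. The condition can be checked directly, and it depends on $G$ only through the covariance $GG^T$.

**3.1. Existence.** For $\nu,\kappa>0$, consider the function

$$(3.2)\qquad f_\kappa(x,L,\eta)=\frac2\nu\,c^Tx-\sum_{i=1}^n\ln\big(x_i^2-\|L_i\|^2\big)-\kappa\ln\eta,$$

where $L\in\mathbb R^{n\times p}$, on the set

$$Ax=b,\qquad AL=\eta G,\qquad \eta>0,\qquad x_i>\|L_i\|\quad(i=1,\dots,n).$$

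This set is nonempty by our assumptions. The function is strictly convex and tends to infinity at the boundary. On its domain, $\|L\|_F\le\|x\|$ and $\eta\le\|A\|\,\|x\|/\|G\|_F$. Strict dual feasibility makes $c^Tx$ grow at least linearly in $\|x\|$, which dominates the logarithms. Hence $f_\kappa$ has a unique minimizer.

At the minimizer there are multipliers $y\in\mathbb R^m$ and $Y\in\mathbb R^{m\times p}$ such that, with $s=c-A^Ty$,

$$(3.3)\qquad s_i=\frac{\nu x_i}{x_i^2-\|L_i\|^2},\qquad A^TY=SX^{-1}L,\qquad \eta\operatorname{tr}(G^TY)=\frac{\kappa\nu}2 .$$

The first equation shows that $(x,y,s)$ is an iterate. The second gives $MY=AL=\eta G$, and hence $L=\eta XF$. So the optimal $L$ is the matrix of the Newton step at this iterate. The first and third equations now read

$$(3.4)\qquad x_is_i(1-\eta^2\sigma_i^2)=\nu\quad(i=1,\dots,n),\qquad \eta^2\operatorname{tr}\Gamma=\kappa\nu/2 .$$

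Thus, after the Newton step for the perturbation $\eta G\xi$, every complementarity product has expectation $\nu$.

Summing over $i$ yields $x^Ts=\nu(n+\kappa/2)$. Given $\mu>0$ and $\gamma\in(0,1)$, choose

$$(3.5)\qquad \nu=\gamma\mu,\qquad \kappa=2n(1-\gamma)/\gamma .$$

Then $x^Ts=n\mu$ and $\eta^2\operatorname{tr}\Gamma=(1-\gamma)n\mu$. Moreover, (3.4) gives $x_is_i\ge\gamma\mu$ and $\eta\sigma<1$. This establishes the following result.

THEOREM 3.1. *For every $G\ne0$, $\mu>0$ and $\gamma\in(0,1)$, there is a $(1-\gamma)$-balanced iterate in $\mathcal N_{-\infty}(\gamma)$ with duality gap $n\mu$. It is given by the minimizer of (3.2) and its multipliers, for the parameters (3.5).* □

**3.2. Affine Rules.** An *affine rule* is a pair $(\bar x,L)$ with $\bar x$ feasible for (P) and $AL=G$. Its bound at $\xi$ is the largest $t$ with $t|L\xi|\le\bar x$, and its loss is defined as in (2.4). Its *radius* is the smallest of these bounds over $\|\xi\|\le1$, that is, the largest $\rho$ with $\rho\|L_i\|\le\bar x_i$ for all $i$. The Newton step is the rule $(x,XF)$, whose radius is $1/\sigma$.

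Let $\rho_\epsilon$ be the largest radius of any rule with $\bar x\in\Omega_\epsilon$. As before, compactness gives $\rho_\epsilon\downarrow\rho_0$. If a rule has radius $\rho$ and $\bar x\in\Omega_0$, then by (2.2),

$$\rho\operatorname{tr}\Gamma=\rho\operatorname{tr}(L^TSF)\le\sigma\sum_is_i\,\rho\|L_i\|\le\sigma n\mu .$$

Combining this with (3.1), we obtain the next theorem.

THEOREM 3.2. *At a $\theta$-balanced iterate, $\theta\rho_0\le1/\sigma\le\rho_{n\mu}$. In particular, if $G$ is a single column $\Delta b$, then $\theta\lambda_0(\Delta b)\le\beta(\Delta b)\le\lambda_{n\mu}(\Delta b)$.* □

Now let $\gamma$ and $\mu$ tend to zero in Theorem 3.1. In the limit, Newton steps attain the best radius available to any affine rule based at an optimal solution. For one prescribed direction they recover $\lambda_0$ exactly, whatever the degeneracy.

**3.3. Computation.** A balanced iterate can be reached from a nearly central one in a number of steps that depends only on $n$. Since only $GG^T$ matters, we may take $p\le m$.

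PROPOSITION 3.3. *Let $(x^0,y^0,s^0)$ be an iterate with $\sum_i(x_i^0s_i^0/\nu-1)^2\le1/16$. Then $O(\sqrt n)$ Newton steps on the functions (3.2), each costing $O(n^3)$ arithmetic operations, produce a $1/4$-balanced iterate in $\mathcal N_{-\infty}(1/4)$ with $\mu\le3\nu$.*

*Proof.* For $\kappa\ge1$, the function $f_\kappa$ is self-concordant. Write $w=(x,L,\eta)$, let $\|\cdot\|_w$ be the Hessian norm, and let $d$ be the Newton decrement. We use three standard facts [16, Section 4.1]. Damped Newton steps reach $d\le1/10$ in $O(1+f_\kappa(w)-\min f_\kappa)$ steps. If $d<1$, a full step leads to a decrement of at most $(d/(1-d))^2$. If $d\le1/10$, the segment from $w$ to the minimizer has length $O(d)$ in the Hessian metric.

We first find a starting point for $\kappa=1$. Put $u_i=s_i^0x_i/\nu$ and $r_i=s_i^0\|L_i\|/\nu$. Let $L^0$ minimize $\|r\|$ subject to $AL=\eta_0G$, with $\eta_0$ chosen so that the minimum is $1/2$. This is a least squares problem. Throughout the domain we then have $\|r\|\ge\eta/(2\eta_0)$. Up to an additive constant,

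$$(3.6)\qquad f_1=\sum_i\big[2u_i-2-\ln(u_i^2-r_i^2)\big]-\ln(\eta/\eta_0).$$

At $(x^0,L^0,\eta_0)$, this is at most $2\sum_i(u_i-1)^2-\ln(1-4/9)<1$.

For fixed $r_i$, the $i$th bracket is smallest when $u_i^2-r_i^2=u_i$. Its value there is at least $u_i-1=\sqrt{1/4+r_i^2}-1/2$. This last expression is concave in $r_i^2$ and vanishes at zero, so it is subadditive. The sum in (3.6) is therefore at least $\|r\|-1/2$, and (3.6) is everywhere at least

$$\min_{t>0}\,(t/2-1/2-\ln t)>-1.$$

Hence $O(1)$ damped steps give $d\le1/10$.

Next, increase $\kappa$ by at most $\sqrt\kappa/10$. The Hessian norm can only grow, and $|D(\ln\eta)[v]|\le\|v\|_w/\sqrt\kappa$ for every direction $v$. The decrement is therefore at most $1/5$, and one full step restores $d\le1/10$. A full increase adds at least $1/21$ to $\sqrt\kappa$, so we reach $\kappa=2n$ in $O(\sqrt n)$ steps. Another $O(1+\ln\ln(3n))$ steps make $d\sqrt n$ smaller than any prescribed absolute constant.

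It remains to extract the iterate. Let $\varphi_i(w)=\nu x_i/(x_i^2-\|L_i\|^2)$, so that $\partial f_\kappa/\partial x_i=(2/\nu)(c_i-\varphi_i)$. The multiplier of the Newton system at $w$ gives $y$ such that $s=c-A^Ty$ satisfies

$$s_i=\varphi_i(w)+D\varphi_i(w)[\Delta w],$$

where $\Delta w$ is the Newton direction and $\|\Delta w\|_w=d$. Since $\partial^2f_\kappa/\partial x_i^2\le(2\varphi_i/\nu)^2$, the Cauchy–Schwarz inequality gives $|D\varphi_i[v]|\le\varphi_i\|v\|_w$. With $w_i=(x_i,L_i)^T$, the $i$th block of the inverse Hessian is

$$(3.7)\qquad w_iw_i^T+\tfrac12\big(x_i^2-\|L_i\|^2\big)\operatorname{diag}(-1,I_p).$$

Its leading entry is at most $x_i^2$, so also $|Dx_i[v]|\le x_i\|v\|_w$. Marking quantities at the exact minimizer with a star, we conclude that $x_i=(1+O(d))x_i^*$ and $s_i=(1+O(d))s_i^*$.

Consequently $M$ lies between $(1-O(d))M^*$ and $(1+O(d))M^*$ in the semidefinite order. It follows that $\operatorname{tr}\Gamma=(1+O(d))\operatorname{tr}\Gamma^*$ and

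$$\sum_ix_i^*s_i^*\Big\|\frac{s_i}{s_i^*}F_i-F_i^*\Big\|^2=\big\|(M^*)^{1/2}\big(M^{-1}-(M^*)^{-1}\big)G\big\|_F^2=O(d^2)\operatorname{tr}\Gamma^* .$$

Since $x_i^*s_i^*\ge\nu$ and $\operatorname{tr}\Gamma^*\le2n\nu(\sigma^*)^2$, we get $\sigma\le(1+O(d\sqrt n))\sigma^*$. By Theorem 3.1, the starred iterate is $1/2$-balanced, lies in $\mathcal N_{-\infty}(1/2)$, and has $\mu^*=2\nu$. The computed iterate therefore has the stated properties.

Finally, by (3.7), the normal equations of each Newton step have the matrix $\operatorname{diag}(-1,I_p)\otimes M'$ plus $n+1$ rank-one terms, where $M'$ is positive definite of order $m$. The vectors defining $n$ of these terms are Kronecker products. The Sherman–Morrison–Woodbury formula then solves the system in $O(n^3)$ operations. □

**4. Gaussian Perturbations.** The primal half of the Newton step certifies that a perturbation is admissible. We use the dual half to certify that a much larger one is not. In Section 5 it will matter that this certificate may be computed for a different direction.

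LEMMA 4.1. *At any iterate, for all $\xi,g\in\mathbb R^p$ with $\lambda_\epsilon(G\xi)>0$,*

$$(4.1)\qquad \xi^T\Gamma g\ \le\ (n\mu+\epsilon)\,\frac{\|Fg\|_\infty}{\lambda_\epsilon(G\xi)} .$$

*Proof.* Both sides vanish if $G\xi=0$. Otherwise, let $(\lambda,u,\bar x)$ be optimal in (2.1). Then

$$\lambda\,\xi^T\Gamma g=(Au)^TM^{-1}Gg=u^TSFg\le(s^T\bar x)\,\|Fg\|_\infty ,$$

and (2.2) applies. □

Let $g$ be a standard Gaussian vector. Then $\mathbb P(|F_ig|^2>t\sigma^2)\le\exp(-t/2)$ for each $i$, so

$$(4.2)\qquad \mathbb E\|Fg\|_\infty^2\le\sigma^2\int_0^\infty\min\{1,\,n\exp(-t/2)\}\,dt=2(1+\ln n)\,\sigma^2 .$$

Now suppose that $\xi$ is standard Gaussian and that the iterate is $\theta$-balanced. We may assume that $\mathbb E\lambda_\epsilon^{-2}$ is finite. Put $g=\xi$ in (4.1), take expectations, and apply the Cauchy–Schwarz inequality. Since $\mathbb E\,\xi^T\Gamma\xi=\operatorname{tr}\Gamma$ and $\|F\xi\|_\infty=\beta^{-1}$, we find

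$$\theta n\mu\sigma^2\le\operatorname{tr}\Gamma\le(n\mu+\epsilon)\,(\mathbb E\beta^{-2})^{1/2}(\mathbb E\lambda_\epsilon^{-2})^{1/2}.$$

By (4.2), the left-hand side is at least $\theta n\mu\,\mathbb E\beta^{-2}/(2+2\ln n)$. Rearranging proves our first main result.

THEOREM 4.2. *Let $\Delta b=G\xi$ with $\xi$ standard Gaussian. At every $\theta$-balanced iterate and for every $\epsilon\ge0$,*

$$(4.3)\qquad \Lambda_\epsilon\le\frac{2(1+\ln n)}{\theta}\Big(1+\frac{\epsilon}{n\mu}\Big).$$

*In particular, the iterate of Theorem 3.1 satisfies $\Lambda_0\le2(1+\ln n)/(1-\gamma)$ and $1\le\Lambda_{n\mu}\le4(1+\ln n)/(1-\gamma)$.* □

**5. Log-Concave Perturbations.** Let $\xi$ now be any isotropic log-concave vector. Proposition 2.1(a) with $k=2+\ln n$ gives

$$(5.1)\qquad (\mathbb E\beta^{-2})^{1/2}\le\Big(\sum_i\mathbb E|F_i\xi|^k\Big)^{1/k}\le C(1+\ln n)\,\sigma .$$

Repeating the argument of Section 4 would pay this logarithm twice. To do better, we keep the certificate Gaussian and correlate it with $\xi$. The next lemma uses the Knothe–Rosenblatt coupling and a change of variables as in Talagrand [19]. See Kipp and Milman [10] for a related connection between Gaussian transport and slicing.

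LEMMA 5.1. *Let $\xi\in\mathbb R^p$ be isotropic and log-concave, and let $\Gamma\ne0$ be symmetric positive semidefinite. There is a standard Gaussian vector $g$, which is a function of $\xi$, such that $\mathbb E\,\xi^T\Gamma g\ge(\operatorname{tr}\Gamma)/C$.*

*Proof.* After a rotation and a scaling, $\Gamma=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\ge\dots\ge a_p\ge a_{p+1}:=0$ and $\sum_ja_j=1$.

Given $\xi_1,\dots,\xi_{j-1}$, the variable $\xi_j$ has a log-concave density $\pi$, which is positive and continuous in the interior of its support. Let $\psi$ be the increasing $C^1$ map that carries the standard normal law to $\pi$, and put $g_j=\psi^{-1}(\xi_j)$. Then $g_j$ is standard normal conditionally on $\xi_1,\dots,\xi_{j-1}$, and these variables determine $g_1,\dots,g_{j-1}$. Hence $g$ is standard Gaussian.

The function $\pi(\psi(t))\psi'(t)$ is the standard normal density, whose entropy we denote by $H_0$. For a standard normal $\zeta$, integration by parts and Jensen's inequality give

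$$\mathbb E\,\zeta\psi(\zeta)=\mathbb E\,\psi'(\zeta)\ge\exp\big(\mathbb E\ln\psi'(\zeta)\big)=\exp\big(\operatorname{Ent}(\pi)-H_0\big).$$

Let $H_j$ be the conditional entropy of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$. Averaging over these variables and using Jensen's inequality again, we get $\mathbb E\,\xi_jg_j\ge\exp(H_j-H_0)$.

Each marginal $(\xi_1,\dots,\xi_k)$ is isotropic and log-concave. The chain rule for entropy and Proposition 2.1(c) therefore give $H_1+\dots+H_k\ge-Ck$. Summation by parts yields

$$\sum_ja_jH_j=\sum_{k=1}^p(a_k-a_{k+1})(H_1+\dots+H_k)\ge-C .$$

By convexity of the exponential, $\sum_ja_j\,\mathbb E\,\xi_jg_j\ge\exp(-C-H_0)$. □

Suppose that the iterate is $\theta$-balanced and, as before, that $\mathbb E\lambda_\epsilon^{-2}$ is finite. Insert the vector $g$ of Lemma 5.1 into (4.1). Taking expectations and using the Cauchy–Schwarz inequality and (4.2), we obtain

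$$\theta n\mu\sigma^2\le\operatorname{tr}\Gamma\le C\,\mathbb E\,\xi^T\Gamma g\le C(n\mu+\epsilon)\,\sigma\sqrt{1+\ln n}\;(\mathbb E\lambda_\epsilon^{-2})^{1/2}.$$

This is an upper bound on $\sigma$. Substituting it into (5.1) proves our second main result.

THEOREM 5.2. *Let $\Delta b=G\xi$ with $\xi$ isotropic and log-concave. At every $\theta$-balanced iterate and for every $\epsilon\ge0$,*

$$(5.2)\qquad \Lambda_\epsilon\le\frac{C(1+\ln n)^{3/2}}{\theta}\Big(1+\frac{\epsilon}{n\mu}\Big).$$

□

One iterate thus serves all centered log-concave laws with a given covariance. If no law is given, the LP supplies one, namely the uniform distribution on $T_\epsilon$. Written in coordinates on its span, this distribution has the form $G\xi$ with $\xi$ isotropic and log-concave. Theorems 3.1 and 5.2 and Proposition 2.2 then give the following.

COROLLARY 5.3. *Let $\mu>0$ and $0\le\epsilon\le n\mu$, and suppose that $T_\epsilon\ne\{0\}$. There is an iterate in $\mathcal N_{-\infty}(1/2)$ with duality gap $n\mu$ such that*

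$$\beta(\Delta b)\ge\frac{\lambda_\epsilon(\Delta b)}{C(1+\ln n)^{3/2}}$$

*on at least 99 percent of $T_\epsilon$, measured by volume in its span.* □

Perturbations of the cost need no separate analysis. Let the rows of $K$ be a basis of the null space of $A$. In [21, Section 3], (D) is rewritten in the form (P), with $n$ variables and right-hand side $Kc$. This preserves the products $x_is_i$, the interior-point bounds and the optimal partition bounds.

COROLLARY 5.4. *Let $\Delta c=H\xi$ for a fixed matrix $H$ with $KH\neq0$. Then Theorems 3.1, 3.2, 4.2 and 5.2 hold for perturbations of $c$, under the same hypotheses on $\xi$, with all quantities defined through the reformulated problem and $G=KH$.* □

**6. An Example.** All our lower bounds come from one family of LPs. Fix integers $N,q\ge1$ and $n_0\ge0$, and a number $h\in(0,1]$. Let $Z=-Z$ be a finite set of unit vectors in $\mathbb R^q$ that contains the coordinate vectors and comes within distance $h$ of every unit vector. By the usual volume argument, we can take $|Z|\le2(3/h)^q+2q$. Consider

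$$(6.1)\qquad \begin{aligned}\min\quad&0\\ \text{subject to}\quad&\sum_{j=1}^N\sum_{z\in Z}x_{jz}+\sum_{l=1}^{n_0}x_l=1,\\ &\sum_{z\in Z}x_{jz}\,z=0\quad(j=1,\dots,N),\qquad x\ge0 .\end{aligned}$$

There are $n=N|Z|+n_0$ variables, and Assumptions 2.1 and 2.2 hold. Every feasible point is optimal, so neither $\lambda_\epsilon$ nor the loss depends on $\epsilon$. We take $G\xi=(0,\xi_1,\dots,\xi_N)$, where now each $\xi_j\in\mathbb R^q$ is a block of $\xi$.

For every unit vector $\omega$, some $z\in Z$ has $z^T\omega\ge1-h^2/2\ge1/2$. Hence the convex hull of $Z$ contains the ball of radius $1/2$, and a mass of $2t\|\xi_j\|$ in block $j$ suffices to produce $\pm t\xi_j$. It follows that $\lambda_0^{-1}\le2\sum_j\|\xi_j\|$, and so

$$(6.2)\qquad (\mathbb E\lambda_0^{-2})^{1/2}\le2N\sqrt q .$$

Let $(x,L)$ be an affine rule. If $x_i=0$ and $L_i\ne0$ for some $i$, its loss is infinite, so we exclude this case. Let $a_{jz}\in\mathbb R^q$ be the $j$th block of the row $L_{jz}/x_{jz}$, with $0/0=0$. The equation $AL=G$ gives

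$$(6.3)\qquad \sum_{z\in Z}x_{jz}\,z\,a_{jz}^T=I_q\qquad(j=1,\dots,N).$$

Put $\tau_j=\sum_zx_{jz}$ and $\tau=\sum_j\tau_j\le1$. The set $J=\{j:\tau_j\le2\tau/N\}$ has at least $N/2$ elements.

We also need a standard symmetrization. Suppose that the blocks $\xi_l$ are independent and symmetric, and let $\phi_j(\xi)=\sum_l\phi_{jl}(\xi_l)$ be linear forms. Then

$$(6.4)\qquad \mathbb E\max_{j\in J}|\phi_j(\xi)|\ \ge\ \mathbb E\max_{j\in J}|\phi_{jj}(\xi_j)| .$$

Indeed, for independent random signs $\varepsilon_l$, the left-hand side equals $\mathbb E\max_j|\sum_l\varepsilon_j\varepsilon_l\phi_{jl}(\xi_l)|$. Jensen's inequality in the signs gives (6.4).

**6.1. Central Iterates and Coordinate Directions.** Take $N=q=1$ and $Z=\{\pm1\}$, so that $\lambda_0=1/|\xi|$. On the central path all $s_i$ are equal and all $x_i=1/n$, which gives $\beta=2/(n|\xi|)$. The value of (SA1) at this point is also $2/(n|\xi|)$. The ratio studied in [21] is therefore one, while the loss is $n/2$.

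Some hypothesis on the law of $\xi$ is needed as well. Take $q=1$ and $n=2N$, and let $\xi$ be $\sqrt N$ times a uniformly random signed coordinate vector. In the $j$th coordinate direction, $\lambda_0=N^{-1/2}$, while the bound of any affine rule is at most $\tau_jN^{-1/2}$. Its loss is thus at least $(N^{-1}\sum_j\tau_j^{-2})^{1/2}\ge n/2$. This is essentially the familiar $L_1$ example for affine rules; see [14, Example 2].

**6.2. Gaussian Directions.** For large $n$, take $N=\lfloor n^{1/8}\rfloor$, $q=\lceil\ln N\rceil$ and $h=1$. Then $N|Z|\le\sqrt n$, and we set $n_0=n-N|Z|$. Let $\xi$ be standard Gaussian.

Taking traces in (6.3) gives $q\le\tau_j\max_z\|a_{jz}\|$. For each $j\in J$, we can therefore choose $z$ with $\|a_{jz}\|\ge qN/(2\tau)$. Apply (6.4) to the corresponding forms $L_{jz}\xi/x_{jz}$. The right-hand side of (6.4) is then the expected maximum modulus of at least $N/2$ independent centered normal variables, each with standard deviation at least $qN/(2\tau)$. So the expected reciprocal of the rule's bound is at least $qN\sqrt{\ln N}/(C\tau)$. By (6.2), the loss is at least

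$$\frac{\sqrt{q\ln N}}{C\tau}\ \ge\ \frac{\ln n}{C\tau}.$$

Suppose that the rule comes from an iterate in $\mathcal N_{-\infty}(\gamma)$. Each of the last $n_0$ columns equals $b$, so its dual slack is $-b^Ty=n\mu$ and its variable is at least $\gamma/n$. Hence $\tau\le1-\gamma n_0/n\le1-\gamma+n^{-1/2}$. We have shown the following.

THEOREM 6.1. *For every sufficiently large $n$, there are an LP with $n$ variables satisfying Assumptions 2.1 and 2.2 and a centered Gaussian direction for which every affine rule has loss at least $(\ln n)/C$. For every $\gamma\in(0,1]$, every iterate in $\mathcal N_{-\infty}(\gamma)$ has loss at least*

$$\frac{\ln n}{C\,(1-\gamma+n^{-1/2})}.$$

□

Theorem 4.2 is therefore sharp in both $n$ and $\gamma$, up to a constant, whenever $1-\gamma\ge n^{-1/2}$.

**6.3. Log-Concave Directions.** For large $n$, take

$$N=\lfloor n^{1/3}\rfloor,\qquad q=\lceil\ln N/\ln\ln N\rceil,\qquad h=1/\ln N .$$

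Then $|Z|\le N^{1+o(1)}$, so we can again set $n_0=n-N|Z|$. Let the coordinates of $\xi$ be independent two-sided exponential variables of variance one.

Consider any iterate, with its rule $L=XF$. Since $c=0$, multiplying $(y,s)$ by a positive constant preserves feasibility and leaves $F$ unchanged. We may thus assume that $n\mu=1$. Then $s_{jz}=1-z^Ty_j$, where $y_j$ is the multiplier of block $j$.

Let $z$ be a coordinate vector. The columns $(j,z)$ and $(j,-z)$ of $A$ differ by twice a column of $G$. Consequently $s_{jz}\delta_{jz}-s_{j,-z}\delta_{j,-z}$ is twice the corresponding entry of $\Gamma\xi$. Since $s_{jz}+s_{j,-z}=2$, we obtain

$$(6.5)\qquad \beta^{-1}=\|\delta\|_\infty\ge\|\Gamma\xi\|_\infty .$$

We now show that either $\sigma$ is large or $\Gamma$ has many large diagonal entries. Write $y_j=\|y_j\|\omega$ with $\omega$ a unit vector, and let $P=I_q-\omega\omega^T$. Dual feasibility at a point of $Z$ nearest to $\omega$ gives $\|y_j\|\le(1-h^2/2)^{-1}\le1+h^2$. We claim that

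$$(6.6)\qquad \|Pz\|^2\le2(s_{jz}+h^2)\qquad\text{for all }z\in Z .$$

If $z^T\omega\le0$, this holds because $s_{jz}\ge1$. Otherwise it follows from $\|Pz\|^2\le2(1-z^T\omega)$ and $z^Ty_j\le z^T\omega+h^2$.

By (6.6), $\|Pz\|\le2\sqrt{s_{jz}}+2h$. Let $\Gamma_{jj}$ be the $j$th diagonal block of $\Gamma=F^TXSF$, and note that $\sum_zx_{jz}s_{jz}\|a_{jz}\|^2\le\operatorname{tr}\Gamma_{jj}$ and $\|a_{jz}\|\le\sigma$. Multiplying (6.3) by $P$, taking traces and using the Cauchy–Schwarz inequality, we get

$$(6.7)\qquad q-1\le\sum_zx_{jz}\|Pz\|\,\|a_{jz}\|\le2\sqrt{\tau_j\operatorname{tr}\Gamma_{jj}}+2h\tau_j\sigma .$$

If $\sigma\ge(q-1)N/(8h)$, then $(\mathbb E\beta^{-2})^{1/2}\ge\sigma\ge qN(\ln N)/C$.

Otherwise, let $j\in J$, so that $\tau_j\le2/N$. The last term in (6.7) is then less than $(q-1)/2$, and hence $\operatorname{tr}\Gamma_{jj}\ge(q-1)^2N/32$. As $q\ge2$, some diagonal entry of $\Gamma_{jj}$ is at least $qN/128$. Choose one such entry for each $j\in J$. Apply (6.4) to the corresponding rows of $\Gamma$, now treating individual coordinates of $\xi$ as the blocks. The maximum modulus of at least $N/2$ coordinates of $\xi$ has mean at least $(\ln N)/C$. By (6.5), $\mathbb E\beta^{-1}\ge qN(\ln N)/C$.

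In both cases, (6.2) shows that the loss is at least $\sqrt q\,(\ln N)/C$. This proves our last theorem.

THEOREM 6.2. *For every sufficiently large $n$, there are an LP with $n$ variables satisfying Assumptions 2.1 and 2.2 and a direction $G\xi$, with $\xi$ isotropic and log-concave, for which every iterate has loss at least*

$$\frac{(\ln n)^{3/2}}{C\sqrt{\ln\ln n}} .$$

□

**7. Conclusion.** Under degeneracy, the quality of the interior-point bound depends heavily on the iterate. A central iterate can lose a factor of order $n$ against the symmetrized optimal partition bound. An iterate balanced for the covariance of the perturbation loses only $O(\log n)$ on centered Gaussian directions and $O(\log^{3/2}n)$ on centered log-concave ones. It can be reached from a nearly central point in $O(\sqrt n)$ Newton steps. After that, each direction costs one solve with a factored matrix, as in [20, 21].

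The Gaussian estimate has the optimal order, even among all affine rules. For log-concave directions we have determined the exponent $3/2$, but a factor of $\sqrt{\log\log n}$ remains between Theorems 5.2 and 6.2. The proof of Theorem 6.2 also uses the dual half of the Newton step, so it leaves open whether general affine rules can achieve a smaller exponent.
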